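# Answering *k*-wise Statistical Queries from Noisy Labels by Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of answering $k$-wise statistical queries when every label is flipped with a known probability $\eta<1/2$. Independent pseudo-samples require $\Omega((1-2\eta)^{-2k})$ examples. With dependent $k$-wise samples, the optimal number of examples for $M$ non-adaptive queries of tolerance $\tau$ and failure probability $\delta$ is
$$\Theta\left(\Big(k+\frac{\eta k^2}{(1-2\eta)^2}\Big)\frac{\log (M/\delta)}{\tau^2}\right).$$
Our main result is that, for every fixed $\eta>0$, a sample of this optimal size suffices to answer a query in time $(1-\eta)^{-k+o(k)}\mathrm{poly}(1/\tau)$. No black-box simulation has a smaller exponent, however many examples it takes. We also show that the effect of noise on the sample size becomes a lower-order term when the queries are adaptive and numerous.

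**Keywords:** Statistical query learning · Sample reuse · Classification noise

## 1 Introduction

We study the simulation of $k$-wise statistical queries from examples with noisy labels. Kearns [9] introduced statistical queries (SQs) because they can be answered under random classification noise. Queries on $k$ examples at once were considered by Blum, Kalai, and Wasserman [3], and Feldman and Ghazi [6] proved that their power grows strictly with $k$. Reyzin and Tu [13] compared two ways of answering them from clean data: grouping the examples into independent *pseudo-samples*, and averaging over overlapping, dependent $k$-tuples. They showed that overlapping tuples never increase the variance. We ask how the two methods compare in the noisy setting for which SQs were designed, and what the best possible simulation costs there.

Let $\eta$ be the noise rate and $\rho=1-2\eta$. Earlier work offers two routes. Applying Kearns's correction to each coordinate of a pseudo-sample costs a factor $\rho^{-2k}$ in both examples and time. Alternatively, when the distribution of unlabeled points is known, Feldman and Ghazi [6], strengthening [3], reduce a $k$-wise query of tolerance $\tau$ to $2^k\mathrm{poly}(k/\tau)$ unary queries of tolerance $\Theta(\tau/k)$. Even if these are treated as non-adaptive, the union bound in Kearns's simulation asks for on the order of $k^3/(\rho\tau)^2$ examples. We know of no earlier tight bound on either resource.

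For constant $\eta>0$, we find that the right number of examples is $\Theta(k^2/\tau^2)$, that the right base of the exponential running time is $1/(1-\eta)$, and that one algorithm attains both without knowing the distribution. At $\eta=1/4$, for instance, the two earlier routes have bases $4$ and $2$, while the optimum is $4/3$. The quantity $(1-\eta)^{-k}$ is the expected number of tuples one must try before meeting one whose labels are all correct. Up to a subexponential factor this much work is enough, although the algorithm cannot tell which tuples those are.

Section 2 gives definitions and tools, and Section 3 treats the pseudo-sample baseline. Section 4 determines the sample complexity, Section 5 proves the main result, and Section 6 handles adaptive queries.

## 2 Preliminaries

Let $\mu$ be a distribution on $Z=X\times\{\pm1\}$. For $\phi:Z^k\to\{0,1\}$ and a signed or complex measure $\pi$ on $Z^k$, write $\phi(\pi)=\int\phi\,d\pi$. Thus $|\phi(\pi)|\le\|\pi\|_1$. The unit mass at $z$ is $\mathbf 1_z$, and logarithms are natural.

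**Definition 1 (Feldman and Ghazi [6]).** *An answer of tolerance $\tau$ to the $k$-wise query $\phi$ is a number $v$ with $|v-\phi(\mu^k)|\le\tau$.*

A *noisy example* is a draw $(x,y)\sim\mu$ whose label is then flipped, independently, with known probability $\eta\in[0,1/2)$. Throughout, $0<\tau<1$ and
$$\rho=1-2\eta,\qquad \gamma=\frac1{1-\eta},\qquad \sigma^2=\frac{4\eta(1-\eta)}{\rho^2}.$$

**Definition 2.** *A simulator receives noisy examples and may evaluate the queries as black boxes. It has failure probability $\delta$ if, for every $X$, $\mu$, and choice of queries, all its answers have tolerance $\tau$ with probability at least $1-\delta$. Its resource bounds may not depend on $X$ or $\mu$.*

Evaluations and arithmetic operations take unit time. Our upper bounds hold for all $\mu$. Our lower bounds hold even when the clean label is a function of the point.

We use the standard unbiased correction for label noise (Kearns [9], Natarajan et al. [11]). To a noisy example $(x,\tilde y)$ it assigns the signed measure
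$$\nu=\frac{(1-\eta)\mathbf 1_{(x,\tilde y)}-\eta\mathbf 1_{(x,-\tilde y)}}{\rho}
=\mathbf 1_{(x,y)}+\frac{b-\eta}{\rho}\big(\mathbf 1_{(x,-y)}-\mathbf 1_{(x,y)}\big),\tag{1}$$
where $y$ is the clean label and $b\in\{0,1\}$ indicates a flip. We have $\mathbb E\nu=\mu$ and $\|\nu\|_1=1/\rho$.

The main proof also needs hypercontractivity.

**Lemma 1 (Bonami [4]).** *Let $\zeta_1,\zeta_2,\dots$ be independent, mean-zero, and $[-1,1]$-valued. Let $G=\sum_S a_S\prod_{i\in S}\zeta_i$ be a finite sum with complex coefficients. For $p\ge2$,*
$$\|G\|_{L^p}^2\le\sum_S(p-1)^{|S|}|a_S|^2 .$$

The usual statement has uniform signs and real coefficients. Since $|G|^p$ is convex in each variable, replacing the $\zeta_i$ by uniform signs cannot decrease its mean. Complex coefficients are covered by $\|G\|_{L^p}^2\le\|\mathrm{Re}\,G\|_{L^p}^2+\|\mathrm{Im}\,G\|_{L^p}^2$.

For adaptive queries we use the following result on clean data.

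**Lemma 2 (Bassily et al. [2]).** *On any domain, $M$ adaptively chosen unary SQs can be answered with tolerance $\tau$ and failure probability $\delta$ from $\sqrt M\,\tau^{-2}\,\mathrm{polylog}(M/\tau\delta)$ i.i.d. samples. The time per query is polynomial in the number of samples.*

## 3 Baseline Simulation with Noisy Pseudo-Samples

A *pseudo-sample simulator* splits its examples into consecutive groups of $k$. It evaluates $\phi$ only on tuples whose $k$ points form one of the groups. It may attach any labels to these points and process the results in any way.

**Proposition 1.** *A pseudo-sample simulator can answer $M$ non-adaptive queries using $O(\rho^{-2k}\tau^{-2}\log(M/\delta))$ groups. Every pseudo-sample simulator for one query with $\tau<1/2$ and $\delta\le1/3$ needs at least $\rho^{-2k}/9$ groups.*

*Proof.* For each group, apply $\phi$ to the product of its $k$ measures (1). The result is unbiased and at most $\rho^{-k}$ in absolute value. Hoeffding's inequality [8] and a union bound give the first claim.

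For the second, suppose there are $T$ groups. Let the points be uniform on $[K]$ and labeled by a uniformly random $c:[K]\to\{\pm1\}$. Draw a uniform sign $s$, and let $\phi$ indicate that $\prod_i y_ic(x_i)=s$. Its value is $1$ if $s=1$ and $0$ otherwise.

Assume that no point repeats, which has probability tending to $1$ as $K\to\infty$. The observed labels are then uniform and independent of $s$ and the flips. Evaluations on a group reveal only $s\prod_i c(x_i)$. Given the observed labels, this is equivalent to $s\prod_i(-1)^{b_i}$, a sign of mean $s\rho^k$. The simulator must therefore recover $s$ from $T$ independent such signs. The two laws have Hellinger affinity $(1-\rho^{2k})^{T/2}$, so their total variation distance is at most
$$\sqrt{1-(1-\rho^{2k})^T}\le\sqrt T\rho^k .$$
Success with probability $2/3$ requires this distance to be at least $1/3$. □

## 4 Dependent *k*-wise Samples for Non-adaptive Queries

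Allowing the tuples to overlap removes the exponential cost in examples.

**Theorem 1.** *Let $k,M\ge1$, $0\le\eta<1/2$, $\tau\le1/22$, and $\delta\le1/8$. The number of noisy examples necessary and sufficient to answer $M$ non-adaptive $k$-wise queries is*
$$n=\Theta\left(\Big(k+\frac{\eta k^2}{\rho^2}\Big)\frac{\log(M/\delta)}{\tau^2}\right),$$
*with absolute implied constants.*

At $\eta=0$ this matches Proposition 1, so on clean data overlapping tuples save at most a constant factor in the worst case. At any constant $\eta>0$ they save a factor exponential in $k$. The upper bound uses a complete $k$-partite hypergraph with parts of size
$$m=\left\lceil 100(1+k\sigma^2)/\tau^2\right\rceil.\tag{2}$$

> **Algorithm 1.** Corrected Average over Dependent $k$-wise Samples
>
> **Inputs.** $km$ noisy examples and a query $\phi$.
> **Output.** $Y\in\mathbb R$.
>
> 1. Split the examples into $k$ blocks of size $m$.
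> 2. Let $\nu_i$ be the average of the measures (1) over block $i$.
> 3. Return $Y=\phi(\nu_1\otimes\cdots\otimes\nu_k)$.

**Lemma 3.** $\mathbb P\big[|Y-\phi(\mu^k)|>\tau/2\big]\le0.08$.

*Proof.* Let $\mu_i$ be the empirical distribution of block $i$ with its clean labels, and let $Y_0=\phi(\mu_1\otimes\cdots\otimes\mu_k)$. Cyclic shifts decompose the complete $k$-partite hypergraph into perfect matchings. The average over each matching has mean $\phi(\mu^k)$ and variance at most $1/(4m)$. As in [8] and [13, Theorem 4], the same then holds for $Y_0$, which is the average of these averages.

Condition on the clean examples, and let $b_{ia}$ indicate a flip of example $a$ in block $i$. By (1), $Y$ is a polynomial in the variables $b_{ia}-\eta$ with constant term $Y_0$. Each monomial contains at most one variable from each block. There are $\binom kt m^t$ monomials of degree $t$, and their coefficients are at most $(2/\rho m)^t$ in absolute value. By orthogonality,
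$$\mathbb E(Y-Y_0)^2\le\sum_{t\ge1}\binom kt\Big(\frac{\sigma^2}{m}\Big)^t\le e^{k\sigma^2/m}-1\le\frac{2k\sigma^2}m .$$
Hence $Y$ is unbiased with variance at most $2(1+k\sigma^2)/m\le\tau^2/50$. Chebyshev's inequality finishes the proof. □

### Proof of Theorem 1

For the upper bound, draw $O(\log(M/\delta))$ independent samples of size $km$ and reuse them for all queries. Answer each query by the median of its estimates.

For the lower bound, let $x$ be uniform on $\{\pm1\}^M$ and put $\epsilon=22\tau$. Under $\mu^{(0)}$ the label is $-1$ with probability $1/(4k)$. Under $\mu^{(j)}$, for $j\in[M]$, it is $-1$ with probability $(1+\epsilon x_j)/(4k)$. Let $\phi_j$ indicate that none of its $k$ examples has both $x_j=1$ and $y=-1$.

The value of $\phi_j$ is $(1-\frac{1+\epsilon}{8k})^k$ under $\mu^{(j)}$, and $(1-\frac1{8k})^k$ under each of the other distributions. These differ by at least
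$$\frac\epsilon8\Big(1-\frac1{4k}\Big)^{k-1}\ge\frac{3\epsilon}{32}>2\tau .$$
Correct answers therefore identify the distribution. Some $j\in[M]$ is named with probability at most $\delta/M$ under $\mu^{(0)}$, while it is named with probability at least $1-\delta$ under $\mu^{(j)}$. Denoting noisy laws by tildes, data processing gives
$$n\,\mathrm{KL}(\tilde\mu^{(j)}\|\tilde\mu^{(0)})\ge(1-\delta)\log\frac M\delta-\log2\ge\frac12\log\frac M\delta .$$
Put $a=\eta+\rho/(4k)\le1/2$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}(\tilde\mu^{(j)}\|\tilde\mu^{(0)})\le\frac{(\rho\epsilon/4k)^2}{a(1-a)}\le\frac{\rho^2\epsilon^2}{8k^2a}.$$
Thus $n\ge\epsilon^{-2}(4\eta k^2/\rho^2+k/\rho)\log(M/\delta)$, as required.

To make the labels deterministic, replace each point by $K$ equally likely copies and draw the label of each copy once. As $K\to\infty$, the law of the noisy sample converges in total variation and the query values converge in probability. Since the gap above is strict, the bound persists. □

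## 5 Sparse *k*-wise Samples for Non-adaptive Queries

The sum defining $Y$ has $(2m)^k$ terms. Its weights have both signs and total absolute value $\rho^{-k}$, so estimating it by sampling terms brings back the factor $\rho^{-2k}$, now in the running time. Our main result approximates $Y$ with the best possible exponent.

**Theorem 2.**

1. *Fix $\eta\in(0,1/2)$. There is a simulator with the sample size of Theorem 1 whose running time per query is*
$$(1-\eta)^{-k}\,\exp\!\big(O_\eta(k^{3/4}\log^2 2k)\big)\,\tau^{-O(1)}\log(M/\delta).$$
2. *Every simulator for one query with $\tau<1/2$ and $\delta\le1/3$ needs at least $(1-\eta)^{-k}/3$ evaluations, whatever its sample size.*

The idea is to build $\nu_1\otimes\cdots\otimes\nu_k$ one factor at a time, replacing each partial product by a sparse measure of small norm that $\phi$ cannot distinguish from it. We prove that such measures exist by expanding around the unknown set of unflipped examples. A single linear program then finds substitutes for all of them at once. The pattern of evaluations, sampled prefixes against sampled suffixes, resembles tensor-train cross approximation [12], but we make no rank assumption on $\phi$.

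We begin with notation. Condition on the clean examples $(x_{ia},y_{ia})$ of Algorithm 1. Regard $\mu_i$ and $\nu_i$ as vectors on $Z_i=[m]\times\{\pm1\}$, where $(a,y)$ stands for $(x_{ia},y)$.

An *end* is a set $\{1,\dots,j\}$ or $\{j+1,\dots,k\}$ with $0\le j\le k$. In subscripts these are written $\le j$ and $>j$. There are $2k$ ends. For an end $I$, let $Z_I=\prod_{i\in I}Z_i$ and $\nu_I=\bigotimes_{i\in I}\nu_i$, with $Z_\emptyset$ a single point and $\nu_\emptyset=1$. Tensor factors are always placed in their own coordinates. For a signed measure $\pi$ on $Z_I$, define
$$\|\pi\|_\phi=\max_{w\in Z_{[k]\setminus I}}|\phi(\pi\otimes\mathbf 1_w)| .$$
The number of pairs $(I,w)$ is at most $N=2k(2m)^k$.

For a sufficiently large constant $C_\eta$, set
$$\kappa=k^{-1/4},\qquad\lambda=\frac{\rho\kappa}3,\qquad\Gamma=\gamma+2\kappa,\qquad r=\lceil C_\eta k^{3/4}\log2k\rceil,$$
$$L=200k\,\lambda^{-r}e^{k^{3/4}},\qquad\theta=\frac{\tau\rho}{12kL},\qquad T_I=\left\lceil\frac{12L^2\,\Gamma^{|I|}}{\theta^2}\log(100N)\right\rceil .$$
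Let $q_i$ be the distribution on $Z_i$ that gives mass $(\gamma+\kappa)/(m\Gamma)$ to each point with its observed label, and mass $\kappa/(m\Gamma)$ to each point with the opposite label. Put $q_I=\bigotimes_{i\in I}q_i$.

> **Algorithm 2.** Sparse Evaluation of the Corrected Average
>
> **Inputs.** The blocks of Algorithm 1 and a query $\phi$.
> **Output.** An approximation to $Y$.
>
> 1. For each end $I$, draw a list $\mathcal P_I$ of $T_I$ independent tuples from $q_I$.
> 2. Set $\pi_0=1$. Over signed measures $\pi_j$ supported on $\mathcal P_{\le j}$ with $\|\pi_j\|_1\le L$, for $j\in[k]$, minimize
> $$\mathrm{res}(\pi)=\max_{j\in[k]}\ \max_{s\in\mathcal P_{>j}}\big|\phi\big((\pi_j-\pi_{j-1}\otimes\nu_j)\otimes\mathbf 1_s\big)\big|$$
> to within an additive error of $2\theta/\rho$.
> 3. Return $\phi(\pi_k)$.

We establish three lemmas and then prove the theorem.

### 5.1 Expansion around the Unflipped Examples

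Define
$$\omega_i=\frac\gamma m\sum_{a=1}^m(1-b_{ia})\mathbf 1_{(a,y_{ia})},\qquad\xi_i=\nu_i-\omega_i .$$
The measure $\omega_i$ is nonnegative and has expected total mass $1$. It is supported on observed labels, and its entries are at most $\gamma/m$. This is the source of the base $\gamma$. Let
$$\nu_I^{(r)}=\sum_{S\subseteq I,\ |S|\le r}\ \bigotimes_{i\in S}\xi_i\otimes\bigotimes_{i\in I\setminus S}\omega_i .$$
These measures appear only in the analysis.

**Lemma 4.** *With probability at least $0.98$, every end $I$ satisfies $\|\nu_I-\nu_I^{(r)}\|_\phi\le\theta/2$.*

*Proof.* Fix $(I,w)$ and consider the random polynomial
$$G(z)=\phi\Big(\bigotimes_{i\in I}(\omega_i+z\xi_i)\otimes\mathbf 1_w\Big)=\sum_tG_tz^t,\qquad z\in\mathbb C .$$
The quantity to be bounded is $\sum_{t>r}G_t$. Put $R=e/(\lambda\tau)\ge2$ and $p=2k^{1/4}$.

By (1) and the identity $\gamma(1-b)=1-\gamma(b-\eta)$,
$$\omega_i+z\xi_i=\mu_i+\frac1m\sum_a(b_{ia}-\eta)\,u_{ia}(z),$$
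where
$$u_{ia}(z)=\frac z\rho\big(\mathbf 1_{(a,-y_{ia})}-\mathbf 1_{(a,y_{ia})}\big)-\gamma(1-z)\mathbf 1_{(a,y_{ia})}.$$
The measures $u_{ia}(z)$ do not depend on the flips, and $\|u_{ia}(z)\|_1\le6R/\rho$ when $|z|=R$. Expand $G(z)$ in the variables $b_{ia}-\eta$, as in Lemma 3. For $|z|=R$, Lemma 1 gives
$$\|G(z)\|_{L^p}\le\Big(1+\frac{36pR^2}{\rho^2m}\Big)^{k/2}\le A:=\exp\Big(\frac{18pkR^2}{\rho^2m}\Big).$$
Cauchy's formula and Minkowski's inequality yield $\|G_t\|_{L^p}\le AR^{-t}$. Hence $\|\sum_{t>r}G_t\|_{L^p}\le AR^{-r}$. By Markov's inequality and a union bound, with probability at least $0.98$ all pairs $(I,w)$ satisfy
$$\Big|\sum_{t>r}G_t\Big|\le(50N)^{1/p}AR^{-r}.$$
Since $\lambda R=e/\tau$, the right side is at most $\theta/2$ provided that
$$(e/\tau)^r\ge\frac{4800k^2}{\tau\rho}\,e^{k^{3/4}}(50N)^{1/p}A.\tag{3}$$

By (2), $m=\Theta_\eta(k/\tau^2)$. Therefore $\log A=O_\eta(k^{3/4})$ and $p^{-1}\log(50N)=O_\eta(k^{3/4}\log(2k/\tau))$. The logarithm of the right side of (3) is thus $O_\eta(k^{3/4}\log(2k/\tau))$. Because $\log(2k/\tau)\le2\log(2k)\log(e/\tau)$, inequality (3) holds once $C_\eta$ is large enough. □

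### 5.2 Sparsification

The truncated measures have small norm and controlled density with respect to $q_I$, so importance sampling moves them onto the lists.

**Lemma 5.** *With probability at least $0.94$, for every end $I$ there is a signed measure $\alpha_I$ supported on $\mathcal P_I$, with $\alpha_\emptyset=1$, such that*
$$\|\alpha_I\|_1\le L\qquad\text{and}\qquad\|\alpha_I-\nu_I\|_\phi\le\theta.\tag{4}$$

*Proof.* The entries of $\xi_i$ are at most $3/(\rho m)$ in absolute value, and $\|\xi_i\|_1\le3/\rho$. Hence $\omega_i+\lambda|\xi_i|\le\Gamma q_i$ entrywise, and $\lambda\|\xi_i\|_1\le\kappa$. Since $\lambda\le1$, we have, entrywise,
$$|\nu_I^{(r)}|\le\lambda^{-r}\bigotimes_{i\in I}(\omega_i+\lambda|\xi_i|)\le L\,\Gamma^{|I|}q_I.\tag{5}$$
The blocks are independent and $\mathbb E\|\omega_i\|_1=1$. The first inequality in (5) therefore gives
$$\mathbb E\|\nu_I^{(r)}\|_1\le\lambda^{-r}(1+\kappa)^k\le\frac L{200k}.$$

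Summing over the list with multiplicity, define
$$\alpha_I=\frac1{T_I}\sum_{v\in\mathcal P_I}\frac{\nu_I^{(r)}(v)}{q_I(v)}\,\mathbf 1_v .$$
Then $\mathbb E\|\alpha_I\|_1\le L/(200k)$ as well. By Markov's inequality, all $4k$ norms $\|\nu_I^{(r)}\|_1$ and $\|\alpha_I\|_1$ are at most $L$, except with probability $0.02$.

Now condition only on flips for which $\|\nu_I^{(r)}\|_1\le L$, and fix $w$. The number $\phi(\alpha_I\otimes\mathbf 1_w)$ is an average of $T_I$ i.i.d. variables with mean $\phi(\nu_I^{(r)}\otimes\mathbf 1_w)$. By (5), these variables are bounded in absolute value by $B=L\Gamma^{|I|}$ and have second moment at most $BL$. Bernstein's inequality bounds the probability of a deviation above $\theta/2$ by
$$2\exp\Big(-\frac{T_I\theta^2}{12BL}\Big)\le\frac1{50N}.$$
A union bound over $(I,w)$ adds $0.02$ to the failure probability, and Lemma 4 adds another $0.02$. □

### 5.3 The Linear Program

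The measures for prefixes show that the program has a good solution. The measures for suffixes show that every good solution gives the right answer. This step is deterministic, so the dependence of the solution on the noise causes no difficulty.

**Lemma 6.** *If measures as in Lemma 5 exist, then Algorithm 2 returns a value within $\tau/2$ of $Y$.*

*Proof.* The choice $\pi_j=\alpha_{\le j}$ is allowed. For this choice,
$$\pi_j-\pi_{j-1}\otimes\nu_j=(\alpha_{\le j}-\nu_{\le j})-(\alpha_{\le j-1}-\nu_{\le j-1})\otimes\nu_j ,$$
so (4) gives $\mathrm{res}(\pi)\le\theta+\theta/\rho\le2\theta/\rho$. The solution found by the algorithm therefore has residual at most $4\theta/\rho$.

For that solution, put $\Delta_j=\pi_j-\pi_{j-1}\otimes\nu_j$, and note that $\|\Delta_j\|_1\le2L/\rho$. Telescoping gives
$$\phi(\pi_k)-Y=\sum_{j=1}^k\phi(\Delta_j\otimes\nu_{>j})
=\sum_{j=1}^k\Big[\phi(\Delta_j\otimes\alpha_{>j})+\phi\big(\Delta_j\otimes(\nu_{>j}-\alpha_{>j})\big)\Big].$$
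Since $\alpha_{>j}$ is supported on $\mathcal P_{>j}$, the first term in brackets is at most $L\cdot4\theta/\rho$ in absolute value. By (4), the second is at most $\|\Delta_j\|_1\theta\le2L\theta/\rho$. The total is at most $6kL\theta/\rho=\tau/2$. □

### Proof of Theorem 2

*Part 1.* By Lemmas 3, 5, and 6, Algorithm 2 has tolerance $\tau$ with probability at least $0.86$. We take medians as in Theorem 1.

The coefficients of the program are the numbers $\phi(\mathbf 1_v\otimes\mathbf 1_s)$ for $v\in\mathcal P_{\le j}$, and $\phi(\mathbf 1_v\otimes\nu_j\otimes\mathbf 1_s)$ for $v\in\mathcal P_{\le j-1}$, where $s\in\mathcal P_{>j}$. Each takes at most $2m$ evaluations. Their number is
$$H=\sum_{j=1}^k(T_{\le j}+T_{\le j-1})\,T_{>j}\le\Gamma^k\,\mathrm{poly}(k,L,1/\theta,\log N).$$

Minimizing the residual is a zero-sum game with payoffs in $[-2L/\rho,2L/\rho]$. One player picks a pair $(j,s)$ and a sign, and the other picks a point in a product of $\ell_1$ balls. Multiplicative weights against best responses [1] reaches additive error $2\theta/\rho$ in $O((L/\theta)^2\log H)$ rounds. A best response minimizes a linear function over each ball separately, so a round takes $O(H)$ operations.

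Finally, $\Gamma^k\le\gamma^ke^{2k^{3/4}}$ and $\log L=O_\eta(k^{3/4}\log^22k)$, while $m$, $\log N$, and $1/\theta$ are polynomial in $k$, $L$, and $1/\tau$. This gives the stated running time.

*Part 2.* Suppose a simulator uses $n$ examples and at most $T$ evaluations. Let the points be uniform on $[K]$ and labeled by a uniformly random $c$. Let $\phi_0\equiv0$. Let $\phi_1$ indicate that its $k$ points are distinct and all labeled according to $c$. The value of $\phi_1$ is at least $1-k^2/K$.

Run the simulator on both queries with the same examples and coins. With probability at least $1/3$ both answers are correct, and for large $K$ the two runs must then differ.

The run on $\phi_0$ depends only on the noisy examples and the coins. Condition on these, and suppose that no point repeats. The values $c(x)$ are then independent, and none takes either sign with probability above $1-\eta$. Each tuple evaluated in this run thus satisfies $\phi_1$ with probability at most $(1-\eta)^k$. If none does, the runs coincide. Hence
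$$\frac13\le T(1-\eta)^k+\frac{n^2}K .$$
Letting $K\to\infty$ completes the proof. □

We do not know whether the factor $\exp(O_\eta(k^{3/4}\log^22k))$ can be made polynomial at the optimal sample size. The next section shows that it can be if polynomially many more examples are allowed.

## 6 Relabeled Pseudo-Samples for Adaptive Queries

Reyzin and Tu [13] answer $M$ adaptive queries from $\tilde O(k^2\sqrt M/\tau^2)$ clean examples. Applying Lemma 2 directly on the domain $Z^k$ gives $\tilde O(k\sqrt M/\tau^2)$. We show that noise adds a term that is only logarithmic in $M$.

**Theorem 3.** *For every $\eta\in[0,1/2)$ and $\delta\le1/2$, a simulator can answer $M$ adaptively chosen $k$-wise queries from*
$$n=\frac{k\sqrt M}{\tau^2}\,\mathrm{polylog}\Big(\frac M{\tau\delta}\Big)+O\Big(\frac{k^5}{\rho^2\tau^4}\log\frac{Mk}{\tau\delta}\Big)$$
*noisy examples, in time $(1-\eta)^{-k}\mathrm{poly}(n)$ per query.*

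This gives a trade-off between $k$ and $M$. Constant noise multiplies the sample complexity of one query by $\Theta(k)$, but it does not affect the leading term above once $M\ge k^8/(\rho\tau)^4$. Moreover, $\gamma^k\le4^{\eta k}$. An efficient $k$-wise SQ learner therefore remains efficient under noise, with polynomial dependence on $1/\rho$, whenever $\eta k$ is at most logarithmic in the problem size.

For small constant $\tau$ and $\delta$, the leading term is optimal up to logarithms. Steinke and Ullman [14] show that adaptive unary queries on a large domain need $\Omega(\sqrt M)$ samples. Give their instance mass $1/k$, put the remaining mass on a dummy point, and apply each unary query to the first non-dummy argument, returning $0$ if there is none. This multiplies query values by the known constant $1-(1-1/k)^k\ge1-1/e$, while only a $1/k$ fraction of the examples is informative in expectation.

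The algorithm combines a reduction to unary queries, in the spirit of [3,6], with the boosting argument of Trevisan, Tulsiani, and Vadhan [15] and the lazy updates used in [5,7]. It maintains a function $h:X\to[-1,1]$. Let $\mu_h$ have the same marginal on $X$ as $\mu$, with labels of conditional mean $h(x)$. Let $f(x)=\mathbb E_\mu[y\mid x]$.

### 6.1 Finding a Distinguishing Line

A *line* $\ell$ consists of an index $j$ and labeled examples in all coordinates other than $j$. Let $\phi_\ell$ be the resulting unary restriction of $\phi$, and set
$$g_\ell(x)=\frac{\phi_\ell(x,1)-\phi_\ell(x,-1)}2,\qquad\mathrm{cor}(\ell)=\mathbb E\big[g_\ell(x)(f(x)-h(x))\big],\qquad\beta=\frac\tau{12k}.$$

A *trial* draws a $k\times k$ array of noisy examples and produces $\lceil2\gamma^k\rceil$ lines from it. For each line, pick a uniform entry from every row and a uniform $j\in[k]$. Delete the $j$th entry, keep the observed labels of the earlier entries, and redraw the labels of the later entries according to $h$.

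**Lemma 7.** *If $|\phi(\mu^k)-\phi(\mu_h^k)|>\tau/2$, then with probability at least $\tau/(80k)$ a trial produces a line with $|\mathrm{cor}(\ell)|>3\beta$.*

*Proof.* Consider a line with a uniform index $j$ and entries drawn from $\mu^{j-1}\otimes\mu_h^{k-j}$. Telescoping gives
$$\phi(\mu^k)-\phi(\mu_h^k)=k\,\mathbb E\,\mathrm{cor}(\ell).$$
Since $|\mathrm{cor}(\ell)|\le1$, such a line has $|\mathrm{cor}(\ell)|>\tau/(4k)=3\beta$ with probability at least $\tau/(4k)$.

Let $W$ be the product, over the rows of the array, of the fraction of unflipped entries. Then $\mathbb EW=\gamma^{-k}$ and
$$\mathbb EW^2=\gamma^{-2k}\Big(1+\frac\eta{(1-\eta)k}\Big)^k\le e\gamma^{-2k}.$$
By the Paley–Zygmund inequality, $W\ge\gamma^{-k}/2$ with probability at least $1/(4e)$. Some pick therefore consists entirely of unflipped entries with probability at least $(1-1/e)/(4e)>1/20$. The first such pick is determined by the flips and the chosen positions alone, so its line has the law considered above. □

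> **Algorithm 3.** Relabeled Pseudo-Samples for Adaptive Queries
>
> **Inputs.** Noisy examples and $M$ adaptively chosen queries.
> **Outputs.** One answer per query.
>
> 1. Start the mechanism $\mathcal B$ of Lemma 2, with parameters $\tau/2$ and $\delta/2$, on pseudo-samples of $k$ unlabeled points. Attach an independent uniform $u\in[-1,1]$ to each point.
> 2. Set $h=0$ and begin an epoch. Every epoch draws fresh trials and a fresh validation set $V$ of noisy examples.
> 3. Given a query $\phi$, estimate $\mathrm{cor}(\ell)$ for each line of the epoch by the average of $g_\ell(x)(\tilde y/\rho-h(x))$ over $V$.
> 4. If some estimate exceeds $2\beta$ in absolute value, let $s$ be its sign. Replace $h$ by $h+s\beta g_\ell$, clipped to $[-1,1]$. Begin a new epoch and repeat step 3 with the same query.
> 5. Otherwise, label each point $(x,u)$ by $+1$ if $u\le h(x)$ and by $-1$ if not. Ask $\mathcal B$ for the mean of $\phi$ under this labeling, and return its answer.

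### Proof of Theorem 3

Allow $E=\lfloor\beta^{-2}\rfloor+1$ epochs, and abort if more are needed. Put $\Lambda=\log(Mk/\tau\delta)$. Each epoch uses $O(k\Lambda/\tau)$ trials and a validation set of size $O((k+\Lambda)/(\rho\beta)^2)$. The epochs together use $O(k^5\Lambda/\rho^2\tau^4)$ examples, and $\mathcal B$ accounts for the other term in $n$.

Fix an epoch. Condition on the data of earlier epochs, the analyst's coins, and the sample and coins of $\mathcal B$. Consider the hypothetical continuation in which step 4 never triggers again. It asks at most $M$ queries, and these are fixed independently of the current epoch's data. The real execution asks the same queries up to and including the one that ends the epoch.

The terms averaged in step 3 are unbiased and at most $1/\rho$ in absolute value. The logarithm of the number of lines is $O(k+\Lambda)$. Hence Hoeffding's inequality, Lemma 7, and a union bound show that, except with probability $\delta/(2E)$, every query of the epoch has these two properties:

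(i) all estimates in step 3 are accurate to within $\beta$;

(ii) if $|\phi(\mu^k)-\phi(\mu_h^k)|>\tau/2$, then some line has $|\mathrm{cor}(\ell)|>3\beta$.

Assume that both hold in every epoch. At an update, (i) gives $s\cdot\mathrm{cor}(\ell)>\beta$. Since $|g_\ell|\le1/2$ and clipping cannot increase the distance to $f$, the potential $\mathbb E(f-h)^2$ drops by at least $2\beta^2-\beta^2/4\ge\beta^2$. It starts at no more than $1$, so the algorithm does not abort.

When step 5 is reached, (i) and (ii) imply $|\phi(\mu^k)-\phi(\mu_h^k)|\le\tau/2$. The query sent to $\mathcal B$ has mean $\phi(\mu_h^k)$. The analyst and the epochs together form an adaptive analyst that sees the sample of $\mathcal B$ only through its answers. By Lemma 2, all those answers have error at most $\tau/2$, except with probability $\delta/2$. This proves correctness.

Each epoch has $\gamma^k\mathrm{poly}(n)$ lines, and computing $h(x)$ takes at most $2E$ evaluations of earlier queries. The time per query is therefore $\gamma^k\mathrm{poly}(n)$. □
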